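# Alignment Analysis on the Graph Laplacian Regularized Estimator: When Is the True Graph the Best One?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the graph Laplacian regularized estimator can be improved by changing its graph. Yang, Dong and Toni (2019) measure the alignment between a Laplacian $L$ on $m$ vertices and a latent matrix $\Theta^*\in\mathbb R^{m\times k}$ by $\|L\Theta^*\|_F$, and state that the ground-truth Laplacian $L^*$ minimizes it. At fixed trace, this quantity determines the large-sample gain of the estimator over least squares. We take the columns of $\Theta^*$ to be Gaussian with precision $L^*$ and study the factor $\rho$ by which the gain of the best graph exceeds that of $L^*$.

For every connected weighted graph and $k\gg\log m$, we prove $\rho\le(1+o(1))(1+\sqrt{2\nu\log m/k})^2$, where $\nu$ is the ratio of the largest to the average eigenvalue of $L^*$. An explicit family attains this bound, including its constant, when $\nu=m^{o(1)}$ and $k\le2\nu\log m$. We also prove a lower bound for each individual graph with bounded $\nu$. Along any sequence of such graphs, the true graph is asymptotically the best one if and only if $k/\log m\to\infty$.

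## 1 Introduction

We consider the estimation of a design matrix $\Theta^*$ from observations $Y=\Theta^*X+\Omega$, where $X$ is known and the rows of $\Theta^*$ vary smoothly over a graph. The graph Laplacian regularized estimator adds the penalty $\operatorname{tr}(\Theta^TL\Theta)$ to least squares. Yang, Dong and Toni (2019) describe its error through the spectral gap $\lambda_2$ of $L$ and the alignment term $\|L\Theta^*\|_F$. In interpretation (b) of their Theorem 1, they assert without proof that any departure of $L$ from the ground truth $L^*$ increases the alignment term.

If so, a user who knows the true graph has nothing to gain from another one. We determine when this is correct and how badly it can fail, under the Gaussian prior of their paper. The difficulty is that a competing graph has $\binom m2$ free weights, all of which may depend on $\Theta^*$, while $\Theta^*$ has only $mk$ entries.

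Our contributions are the following:

- we bound the possible improvement over the true graph, with no assumption on sparsity, spectral gap or correlations;
- we prove a lower bound for every graph whose maximum and average degrees are comparable, which shows that all these graphs have the same threshold $k\asymp\log m$;
- we construct graphs for which the improvement is unbounded and matches the upper bound with its leading constant.

Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 states the results. Section 5 proves the two general bounds, Section 6 gives the worst-case graphs, and Section 7 concludes.

**Notations:** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Frobenius, operator and Euclidean norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $|\cdot|$. The pseudoinverse is $A^+$, the all-ones vector is $\mathbf 1$, and $t_+=\max(t,0)$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may change from line to line.

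## 2 Related work

Chen and Liu (2017) analyze the bias and variance of the Laplacian regularizer on a fixed graph. Daitch, Kelner and Spielman (2009) fit a graph to vector data by minimizing $\|L\Theta\|_F$ under degree constraints, and prove sparsity and planarity properties of the minimizer. They do not compare it with a graph that generated the data.

Up to scale, minimizing $\|L\Theta^*\|_F$ at fixed trace is score matching (Hyvärinen, 2005) over Laplacians, with the $k$ columns as samples. The high-dimensional theory of Lin, Drton and Shojaie (2016) uses an $\ell_1$ penalty, sparsity and an irrepresentability condition. Kelner et al. (2020) learn sparse attractive Gaussian models without condition number bounds, using different algorithms.

The closest statistical result is that of Soloff, Guntuboyina and Jordan (2020), on maximum likelihood under sign constraints. They bound the symmetrized Stein loss by $C\gamma\sqrt{\log m/k}$, where $1/\gamma$ is one minus the largest correlation. Their lower bounds are minimax or concern a diagonal truth. Applied to our problem, their entrywise argument needs $k$ to grow with the largest effective resistance, so that $k\gg m\log m$ on a path. Our upper bound needs only $k\gg\log m$ there, and our lower bound holds graph by graph. We know of no earlier result of either kind for the alignment problem.

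## 3 Graph Laplacian regularized estimator

### 3.1 Graph Laplacian and graph signal

A Laplacian on $m\ge3$ vertices is a matrix $L=D-W$, where $W$ is symmetric and nonnegative with zero diagonal, and $D=\operatorname{diag}(W\mathbf 1)$. For matrices $V,\Theta$ with rows $v_i,\theta_i$,

$$\langle V,L\Theta\rangle=\sum_{i<j}W_{ij}\langle v_i-v_j,\theta_i-\theta_j\rangle,\qquad \operatorname{tr}L=2\sum_{i<j}W_{ij}.\tag{1}$$

The ground truth is a connected graph with Laplacian $L^*$, degrees $d_i$ and largest eigenvalue $\lambda_m$. The $k$ columns of $\Theta^*$ are independent $\mathcal N(0,(L^*)^+)$ vectors. Its rows $\theta_i$ are almost surely distinct, so $L\Theta^*\ne0$ for every nonzero Laplacian, by (1).

### 3.2 The estimation problem

Let $Y=\Theta^*X+\Omega$, where $X\in\mathbb R^{k\times n}$ and $\Omega$ has independent $\mathcal N(0,\sigma^2)$ entries. The estimator is

$$\hat\Theta=\arg\min_\Theta\ \frac1{2n}\|Y-\Theta X\|_F^2+\alpha\operatorname{tr}(\Theta^TL\Theta).$$

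Since $\alpha$ absorbs the scale of $L$, alignment must be normalized before graphs are compared. Define

$$\Gamma(L)=\frac{(\operatorname{tr}L)^2}{\|L\Theta^*\|_F^2},\qquad \Gamma_{\max}=\max_{L\ne0}\Gamma(L),$$

where the maximum runs over all Laplacians on the same vertices. The following fact, proved in Appendix A, shows that the risk dictates this normalization.

**Proposition 1.** *Fix $\Theta^*$ with distinct rows. Suppose $XX^T=nI_k$, and put $v=k\sigma^2/n$. For every Laplacian $L$ and every $\alpha\ge0$,*

$$\mathbb E_\Omega\|\hat\Theta-\Theta^*\|_F^2\ge mv-v^2\Gamma_{\max}.$$

*For each fixed $L\neq0$, as $n\to\infty$,*

$$\inf_{\alpha\ge0}\mathbb E_\Omega\|\hat\Theta-\Theta^*\|_F^2=mv-(1+o(1))\,v^2\,\Gamma(L).$$

Least squares has risk $mv$, so $\Gamma(L)$ measures the gain from using $L$. We rely on Proposition 1 rather than on the error bound of Yang et al., which cannot hold as printed. At the smallest $\alpha$ it permits, that bound is $O(1/n)$, whereas the unpenalized mean of the rows already has an error of order $n^{-1/2}$.

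## 4 Alignment analysis

### 4.1 Key notations

Define

$$\rho=\frac{\Gamma_{\max}}{\Gamma(L^*)}=\max_{\operatorname{tr}L=\operatorname{tr}L^*}\frac{\|L^*\Theta^*\|_F^2}{\|L\Theta^*\|_F^2},\qquad \nu=\frac{m\lambda_m}{\operatorname{tr}L^*}.$$

Thus $\rho\ge1$, with equality exactly when the true graph is best aligned. Since $\max_i d_i\le\lambda_m\le2\max_i d_i$, the parameter $\nu$ is within a factor two of the ratio of maximum to average degree. We also put

$$\varepsilon=\sqrt{\frac{\log m}k},\qquad x=\sqrt{\frac{2\nu\log m}k}.$$

### 4.2 Main results

**Theorem 1.** *There is an absolute constant $C$ such that, for every connected graph and every $k\ge C\log m$, with probability at least $1-3/m$,*

$$\max\Big\{\rho,\ \frac{k\,\Gamma_{\max}}{\operatorname{tr}L^*}\Big\}\le(1+C\varepsilon)(1+x)^2.\tag{2}$$

*On the same event, every Laplacian with $\operatorname{tr}L=\operatorname{tr}L^*$ and $\|L\Theta^*\|_F\le\|L^*\Theta^*\|_F$ satisfies*

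$$\|(L-L^*)\Theta^*\|_F^2\le Cx\,k\operatorname{tr}L^*.\tag{3}$$

**Theorem 2.** *For every $\nu_0\geq1$ there are $c,C,m_0>0$ with the following property. For every connected graph with $\nu\le\nu_0$ and $m\ge m_0$, and every $k\ge1$,*

$$\rho\ge1+c\min\Big\{1,\frac{\log m}k\Big\}$$

*with probability at least $\max\{c,\ 1-C/k-C/\sqrt m\}$.*

**Theorem 3.** *Let $m\to\infty$, $k/\log m\to\infty$ and $1\le\nu_0=\nu_0(m)\le\sqrt m$. Suppose that $y=\sqrt{2\nu_0\log(m/\nu_0)/k}$ is bounded away from zero. Then there are connected graphs with $\nu\le\nu_0$ for which*

$$\rho\ge(1-o_P(1))\Big(1+y^2+2y\min\Big\{1,\sqrt{(1+y^2)/2}\Big\}\Big).$$

*For $y\ge1$, the last factor equals $(1+y)^2$.*

These results can be read as follows.

**(a) The limit of improvement.** Let $\bar d$ be the average degree. Under Theorem 1 and Proposition 1, every graph, even one chosen with knowledge of $\Theta^*$, has risk at least

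$$\frac{mk\sigma^2}n\Big[1-\frac{\sigma^2\bar d}{n}(1+C\varepsilon)(1+x)^2\Big].$$

Since $\|L^*\Theta^*\|_F^2$ concentrates at $k\operatorname{tr}L^*$, the true graph is worth about $\sigma^2\bar d$ extra observations for large $n$. No graph is worth more than about $(1+x)^2$ times as many.

**(b) Sharpness.** Suppose $\nu_0=m^{o(1)}$ and $\log m\ll k\le2\nu_0\log m$. Theorems 1 and 3 then identify the worst case over graphs with $\nu\le\nu_0$:

$$\rho=(1+o_P(1))\Big(1+\sqrt{2\nu_0\log m/k}\Big)^2.$$

For $\nu_0=m^{o(1)}$ and fixed $y<1$, the two bounds on $\rho-1$ differ asymptotically by a factor of at most $\sqrt2$. For $\nu_0=\sqrt m$, Theorem 3 gives an improvement of order $\sqrt m\log m/k$.

**(c) The spectrum.** The spectral gap $\lambda_2$ appears in none of the bounds. Paths, grids, expanders and the fixed-bandwidth RBF graphs simulated by Yang et al. all have bounded $\nu$. Theorems 1 and 2 give them a common threshold.

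**Corollary 1.** *Along any sequence of connected weighted graphs with $m\to\infty$ and $\nu$ bounded, $\rho\to1$ in probability if and only if $k/\log m\to\infty$.*

## 5 Proofs

### 5.1 Conventions and lemmas

All three theorems are invariant under rescaling $L^*$, so in this section we set $\lambda_m=1$. Put $T=\operatorname{tr}L^*=m/\nu\geq1$ and $F=L^*\Theta^*$, with rows $f_i$.

Variances and covariances of Gaussian rows refer to one of their $k$ independent coordinates. We have

$$\operatorname{Cov}(f_i,f_j)=L^*_{ij},\qquad \operatorname{Cov}(f_i,\theta_j)=\mathbb 1_{i=j}-\tfrac1m,\qquad \operatorname{Var}(\theta_i-\theta_j)=R_{ij}.\tag{4}$$

Here $R$ is the effective resistance, which is a metric (Klein and Randić, 1993). Our normalization gives $d_i\le1$ and $R_{ij}\ge2$ for $i\neq j$.

We use the following standard facts about a standard Gaussian vector $g$ (Boucheron, Lugosi and Massart, 2013).

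- *Concentration:* if $\phi$ is 1-Lipschitz, then $\mathbb Ee^{t(\phi(g)-\mathbb E\phi(g))}\le e^{t^2/2}$.
- *Poincaré:* $\operatorname{Var}\phi(g)\le\mathbb E|\nabla\phi(g)|^2$.
- *Sudakov:* if $p_1,\dots,p_N$ have pairwise distances at least $a$, then $\mathbb E\max_j\langle g,p_j\rangle\ge ca\sqrt{\log N}$.

The upper bound rests on one lemma, proved in Appendix B. It combines power diagrams with prescribed masses (Aurenhammer, Hoffmann and Aronov, 1998) and the transportation inequality of Talagrand (1996).

**Lemma 1.** *For any $a_1,\dots,a_m\in\mathbb R^k$ there are nonempty closed convex sets $K_1,\dots,K_m$, depending measurably on these points, such that*

1. *$\langle v_i-v_j,a_i-a_j\rangle\ge0$ whenever $v_i\in K_i$ and $v_j\in K_j$;*
2. *$\mathbb E\operatorname{dist}(g,K_i)^2\le2\log m$ for every $i$.*

For the lower bound we extract a regular structure from the resistance metric. Recall that an ultrametric is a metric satisfying $u(i,l)\le\max\{u(i,j),u(j,l)\}$.

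**Lemma 2** (Mendel and Naor, 2007). *Every $N$-point metric space, with metric $R$, has a subset of at least $\sqrt N$ points carrying an ultrametric $u$ with $u\le R\le512u$. The nonzero values of $u$ can be taken to be integer powers of two.*

This is their Theorem 1.1 with parameter $1/2$, followed by rounding down.

In an ultrametric space, call a single point a *0-tower*. An *$h$-tower* is a disjoint union of $(h-b)$-towers $S_1,\dots,S_{2^b}$, for some $1\le b\le h$, with the following property. There are numbers $s_2,\dots,s_{2^b}$ such that, whenever $a<a'$, all distances between $S_a$ and $S_{a'}$ equal $s_{a'}$, and $s_{a'}$ exceeds the diameters of both sets. An $h$-tower has $2^h$ points, and the ultrametric inequality gives $s_2\le s_3\le\cdots$.

**Lemma 3.** *Every ultrametric space with at least $6^h$ points contains an $h$-tower.*

The proof, in Appendix C, is a pruning argument of the kind used by Bartal, Bollobás and Mendel (2006).

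The last lemma finds edges whose addition improves the alignment. Define the centered variables

$$\eta_{ij}=\frac{2k-\langle f_i-f_j,\theta_i-\theta_j\rangle}{\sqrt{kR_{ij}}}.$$

**Lemma 4.** *For every $\delta>0$ there are $c,m_0>0$ such that the following holds for $m\ge m_0$. Let $I,J$ be disjoint sets of $N$ vertices each, with $N\le m^{1/6}$ and $64\log N\le k$. Suppose that these vertices have degrees at least $\delta$, that all weights among them are at most $m^{-1/2}$, and that*

$$R_{jl}\ge\max\{R_{ij},R_{il}\}/512\qquad(i\in I,\ j\ne l\in J).\tag{5}$$

*Then, with $M$ ranging over partial matchings between $I$ and $J$,*

$$\mathbb E\max_M\sum_{ij\in M}\eta_{ij}\ge cN\sqrt{\log(2N)}.$$

### 5.2 Proof of Theorem 1

We split off a white noise component of $\Theta^*$, prove an inequality conditionally on the remainder, and then average over the splitting.

Adding a common vector to all rows changes no product $L\Theta^*$. We may therefore give the columns covariance $\Sigma=(L^*)^++\mathbf 1\mathbf 1^T/m\succeq I$. Then $\Theta^*=A+G$, where $G$ is standard Gaussian and $A$ is an independent Gaussian matrix. Gaussian conditioning gives

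$$\mathbb E[G\mid\Theta^*]=\Sigma^{-1}\Theta^*=F+\mathbf 1\mathbf 1^T\Theta^*/m.\tag{6}$$

Apply Lemma 1 to the rows of $A$. Let $v_i$ be the point of $K_i$ nearest to $g_i$, and put

$$\beta=\|V-G\|_F,\qquad r=\max_i|v_i-g_i|,\qquad \zeta=r+\max_{i\ne j}\big(\sqrt{2k}-|g_i-g_j|\big)_+.$$

By the first property in Lemma 1, for all $i\ne j$,

$$\langle v_i-v_j,\theta_i-\theta_j\rangle\ge\langle v_i-v_j,g_i-g_j\rangle\ge(|g_i-g_j|-r)^2-r^2\ge2k-2\sqrt{2k}\,\zeta-\zeta^2.$$

The last step uses $t^2\ge2\sqrt{2k}\,t-2k$. Write the right side as $2k(1-\gamma)$. By (1) and Cauchy–Schwarz, every Laplacian $L$ satisfies

$$(1-\gamma)\,k\operatorname{tr}L\le\langle V,L\Theta^*\rangle\le\langle G,L\Theta^*\rangle+\beta\|L\Theta^*\|_F.$$

Take conditional expectations given $\Theta^*$, and write $\bar\gamma,\bar\beta$ for those of $\gamma,\beta$. By (6) and $\mathbf 1^TL=0$,

$$(1-\bar\gamma)\,k\operatorname{tr}L\le\langle F,L\Theta^*\rangle+\bar\beta\|L\Theta^*\|_F.\tag{7}$$

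Almost surely this holds for all Laplacians with rational weights, and hence for all Laplacians by continuity.

We now bound $\bar\beta$, $\bar\gamma$ and $\|F\|_F$. Each of the three bounds fails with probability at most $1/m$.

Given $A$, the variable $\beta$ is the distance from $G$ to $K_1\times\dots\times K_m$. It is 1-Lipschitz and has mean at most $\sqrt{2m\log m}$. Concentration and conditional Jensen give $\mathbb Ee^{t(\bar\beta-\sqrt{2m\log m})}\le e^{t^2/2}$ for $t\geq0$. Hence

$$\bar\beta\le\sqrt{2m\log m}+\sqrt{2\log m}\le\sqrt{kT}\,(x+\sqrt2\varepsilon).$$

Concentration and a union bound give $\mathbb P(\zeta>C(\sqrt{\log m}+t))\le e^{-t^2}$. So $\gamma=\sqrt{2/k}\,\zeta+\zeta^2/(2k)$ has $L^{\log m}$ norm at most $C\varepsilon$, and the same is true of $\bar\gamma$. Markov's inequality yields $\bar\gamma\le C\varepsilon\le1/2$.

Finally, $\|F\|_F$ is a 1-Lipschitz function of a standard Gaussian matrix, with second moment $kT$. Hence $\|F\|_F\le\sqrt{kT}(1+\sqrt2\varepsilon)$.

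From (7) we obtain $\sqrt{\Gamma_{\max}}\le(\|F\|_F+\bar\beta)/(k(1-\bar\gamma))$. Since $\sqrt\rho=\sqrt{\Gamma_{\max}}\,\|F\|_F/T$, this proves (2). For $L$ as in (3), inequality (7) and $\varepsilon\le x$ give

$$\|L\Theta^*-F\|_F^2\le2\|F\|_F^2-2(1-\bar\gamma)kT+2\bar\beta\|F\|_F\le CxkT.\qquad\blacksquare$$

### 5.3 Proof of Theorem 2

Constants here depend on $\nu_0$, and $m$ is large. For a Laplacian $L$, put

$$\xi(L)=k\operatorname{tr}L-\langle F,L\Theta^*\rangle=\sum_{i<j}W_{ij}\sqrt{kR_{ij}}\;\eta_{ij}.$$

Every Laplacian $L'$ satisfies $k^2\Gamma_{\max}\ge2k\operatorname{tr}L'-\|L'\Theta^*\|_F^2$. Also,

$$k^2\Gamma(L^*)=2kT-\|F\|_F^2+\xi(L^*)^2/\|F\|_F^2.$$

If $\xi(L)>0$, taking $L'=L^*+tL$ and optimizing over $t\ge0$ gives

$$k^2\big(\Gamma_{\max}-\Gamma(L^*)\big)\ge\frac{\xi(L)^2}{\|L\Theta^*\|_F^2}-\frac{\xi(L^*)^2}{\|F\|_F^2}.\tag{8}$$

Let $h=\max\{1,\lfloor\min(k,\log m)/64\rfloor\}$. We will find $L$ with $\xi(L)\ge cmh$ and $\|L\Theta^*\|_F^2\le Cmh$.

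**Step 1: covering by towers.** Put $\delta=1/(2\nu_0)$. Since $d_i\le1$ and $T\ge2\delta m$, at least $\delta m$ vertices have degree at least $\delta$.

Suppose that at least $\delta m/2$ of them are still unused. Each meets at most $\sqrt m$ edges of weight greater than $m^{-1/2}$. A greedy choice therefore gives at least $m^{1/3}$ unused vertices with no such edge among them. By Lemmas 2 and 3 they contain an $h$-tower, since $6^h\le m^{1/6}$. Repeating this covers at least $\delta m/2$ vertices by disjoint towers, each with its own ultrametric.

**Step 2: a family of graphs.** Consider a tower with parts $S_1,\dots,S_{2^b}$, and enumerate each part. For each $t$, let $I$ consist of the $t$-th elements of the first $2^{b-1}$ parts, and $J$ of the $t$-th elements of the remaining parts. Call $(I,J)$ a pair of order $b$. Repeat this inside every part.

The definition of a tower gives three properties.

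1. The orders of the pairs containing a given vertex sum to $h$.
2. Every pair satisfies the hypotheses of Lemma 4. In particular, (5) follows from $u(j,l)\ge\max\{u(i,j),u(i,l)\}$.
3. If a vertex has one partner in each of its pairs, its $u$-distances to these partners are distinct powers of two.

Choose a partial matching in each pair. Give an edge $ij$ chosen in a pair of order $b$ the weight $\sqrt{b/(kR_{ij})}$. Let $\mathcal M$ be the resulting finite, deterministic family of Laplacians.

**Step 3: bounding $\|L\Theta^*\|_F$.** Suppose that $u(i,j)=2^t\le u(i,l)=2^{t'}$. By the triangle inequality for $R$, the correlation of $\theta_i-\theta_j$ and $\theta_i-\theta_l$ is

$$\frac{R_{ij}+R_{il}-R_{jl}}{2\sqrt{R_{ij}R_{il}}}\le\sqrt{R_{ij}/R_{il}}\le\sqrt{512}\;2^{-(t'-t)/2}.$$

Use properties 1 and 3, together with $\sqrt{bb'}\le(b+b')/2$, and sum the geometric series. This gives

$$\operatorname{Var}\big((L\Theta^*)_i\big)\le Ch/k\qquad\text{for all }L\in\mathcal M\text{ and all }i.\tag{9}$$

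As $L$ ranges over $\mathcal M$, its $i$-th row takes at most $\prod(2^{b-1}+1)\le2^h$ values. Therefore

$$\max_{L\in\mathcal M}\|L\Theta^*\|_F^2\le\frac{Ch}k\sum_i\chi_i,$$

where each $\chi_i$ is a maximum of at most $2^h$ variables with law $\chi^2_k$. Since $h\le k$,

$$\mathbb E(\chi_i-5k)_+\le4\,\mathbb Ee^{(\chi_i-5k)/4}\le4\cdot2^h2^{k/2}e^{-5k/4}\le4.$$

For any $t_0>0$, Markov's inequality gives, with probability at least $1-4/(t_0k)$,

$$\max_{L\in\mathcal M}\|L\Theta^*\|_F^2\le C(5+t_0)mh.\tag{10}$$

**Step 4: bounding $\xi(L)$.** Let $\Xi=\max_{L\in\mathcal M}\xi(L)$. The maximization separates over pairs. Lemma 4 and property 1 give

$$\mathbb E\,\Xi\ge c\sum_{\text{pairs}}2^bb\ge cmh.$$

Write $\Theta^*=PZ$, where $P=((L^*)^+)^{1/2}$ and $Z$ is standard Gaussian. Then $\langle F,L\Theta^*\rangle=\operatorname{tr}(Z^T(L^*)^{1/2}LPZ)$. The gradient of $\xi(L)$ in $Z$ therefore has norm at most $2\|LP\|_F\|Z\|_{op}$.

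By (9), $\|LP\|_F^2\le Cmh/k$. The Poincaré inequality and $\mathbb E\|Z\|_{op}^2\le C(m+k)$ give $\operatorname{Var}\Xi\le Cmh(m+k)/k$. By Cantelli's inequality,

$$\mathbb P(\Xi\ge\mathbb E\,\Xi/2)\ge(1+C/k+C/m)^{-1}.\tag{11}$$

**Step 5: conclusion.** The variable $\xi(L^*)=kT-\|F\|_F^2$ is centered, with variance at most $2kT$. With probability at least $1-2/\sqrt m$, we have $\xi(L^*)^2\le kT\sqrt m$. On this event $\|F\|_F^2\ge kT/2$, the last term of (8) is at most $2\sqrt m$, and $k^2\Gamma(L^*)\le2km$.

Choose $t_0$ to be a large constant. This event and those in (10) and (11) then hold together with probability at least $\max\{c,1-C/k-C/\sqrt m\}$. Applying (8) to a Laplacian attaining $\Xi$ gives

$$\rho-1\ge\frac{cmh-2\sqrt m}{2km}\ge\frac{c'h}k.\qquad\blacksquare$$

### 5.4 Proof of Lemma 4

Constants depend on $\delta$. Each $\eta_{ij}$ is a normalized sum of $k$ independent centered products of Gaussians. By (4), $\mathbb E\eta_{ij}^4\le C$ and $\mathbb E\eta_{ij}^2\ge\operatorname{Var}(f_i-f_j)\ge2\delta$. Hölder's inequality gives $\mathbb E(\eta_{ij})_+\ge c$. Keeping the positive edges of a fixed perfect matching proves the lemma for bounded $N$. We may thus assume that $N$ is large.

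**Step 1: isolating independent noise on $I$.** Put $\kappa=N/\sqrt m$. For jointly Gaussian rows, write $a\approx b$ if $\operatorname{Var}(a-b)\le C\kappa^2$.

The principal submatrix on $I$ is $L^*_{II}=D^{1/2}(\mathrm{Id}-K)D^{1/2}$, where $D=\operatorname{diag}(d_i)_{i\in I}$ and $\|K\|_{op}\le\kappa/\delta\le1/2$. The matrix

$$Z=(\mathrm{Id}-K)^{-1/2}D^{-1/2}F_I$$

is standard Gaussian. Let $B$ vanish outside $I$, with $B_I=(L^*_{II})^{-1}F_I$. Put $\Theta^0=\Theta^*-B$ and $F^0=L^*\Theta^0$.

By (4), the row differences of $\Theta^0$ are uncorrelated with $F_I$. They generate a $\sigma$-field $\mathcal F$ that is independent of $Z$ and determines $F^0$. Since $\|(\mathrm{Id}-K)^{\pm1/2}-\mathrm{Id}\|_{op}\le\|K\|_{op}$ and the weights between $I$ and $J$ are at most $m^{-1/2}$,

$$f_i\approx\sqrt{d_i}\,z_i,\qquad\theta_i\approx\theta_i^0+z_i/\sqrt{d_i},\qquad f_j\approx f_j^0\qquad(i\in I,\ j\in J).\tag{12}$$

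Substitute these approximations into $\eta_{ij}$ and recenter. The result is

$$\eta^0_{ij}=\langle z_i,p_{ij}\rangle+c_{ij}+\frac{k-|z_i|^2}{\sqrt{kR_{ij}}},\qquad p_{ij}=\frac{\sqrt{d_i}(\theta^0_j-\theta^0_i)+f^0_j/\sqrt{d_i}}{\sqrt{kR_{ij}}},$$

where $c_{ij}$ is the centered version of $\langle f_j^0,\theta_i^0-\theta_j^0\rangle/\sqrt{kR_{ij}}$. Both $p_{ij}$ and $c_{ij}$ are $\mathcal F$-measurable. Removing an independent component decreases variance, so $\operatorname{Var}f^0_j\le1$ and $\operatorname{Var}(\theta_i^0-\theta_j^0)\le R_{ij}$. Hence $\mathbb Ec_{ij}^2\le2$.

The difference $\eta_{ij}-\eta^0_{ij}$ is $k^{-1/2}$ times a sum of $k$ independent centered terms, each of variance at most $C\kappa^2$. Consequently,

$$\sum_{i\in I,\,j\in J}\mathbb E|\eta_{ij}-\eta^0_{ij}|\le CN^2\kappa\le C.\tag{13}$$

**Step 2: the vectors $p_{ij}$ are separated.** Fix $i\in I$ and $j\ne l\in J$, labelled so that $r=\sqrt{R_{ij}}\le r'=\sqrt{R_{il}}$. By (12), $\sqrt k(p_{ij}-p_{il})\approx\sqrt{d_i}\,U+U'/\sqrt{d_i}$, where

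$$U=\frac{\theta_j-\theta_i}r-\frac{\theta_l-\theta_i}{r'},\qquad U'=\frac{f_i+f_j}r-\frac{f_i+f_l}{r'}.$$

By (4), $\operatorname{Cov}(U,U')=2/(rr')>0$. The triangle inequality $r'^2-r^2\le R_{jl}$ gives $(r'-r)^2\le R_{jl}(r'-r)/(r'+r)$. Using (5),

$$\operatorname{Var}U=\frac{R_{jl}-(r'-r)^2}{rr'}\ge\frac{2R_{jl}}{r'(r+r')}\ge\frac1{512}.$$

For large $m$, it follows that $\operatorname{Var}(\sqrt k(p_{ij}-p_{il}))\ge\delta/1024$. Now use $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$. With probability at least $1-N^3e^{-k/16}\ge1-1/N$, all the distances $|p_{ij}-p_{il}|$ are at least $c$.

**Step 3: greedy matching.** Call $ij$ bad if $c_{ij}<-16$. By Chebyshev's and Markov's inequalities, there are at most $N^2/32$ bad edges with probability at least $3/4$. Condition on $\mathcal F$, on the event that this bound and the separation both hold. This event has probability at least $1/2$.

Choose $\lceil N/2\rceil$ vertices of $I$, each meeting at most $N/4$ bad edges. Process them in order. Match $i$ to the vertex $j$ that maximizes $\langle z_i,p_{ij}\rangle$ among the unused vertices for which $ij$ is not bad.

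There are always at least $N/4$ candidates, and the set of candidates is independent of $z_i$. The last term of $\eta^0_{ij}$ is bounded in absolute value by $|k-|z_i|^2|/\sqrt{2k}$, whose mean is at most one. By Sudakov's inequality, each selected $\eta^0_{ij}$ has conditional mean at least $c\sqrt{\log(N/4)}-17$. Outside the event, use the empty matching. Together with (13), this proves the lemma for large $N$. $\blacksquare$

## 6 Worst-case graphs

We now prove Theorem 3. Its hypotheses imply $\nu_0\to\infty$ and $y^2=o(\nu_0)$. Fix $\delta\in(0,1/4)$ and put $p=\delta+(1-y^2)_+/2$. We show that

$$\rho\ge(1-o_P(1))\big(1+y^2+2y\sqrt{1-p}\big).\tag{14}$$

Letting $\delta\to0$ sufficiently slowly then gives the theorem.

**The true graph.** Take $s=\lceil pm/\nu_0\rceil+1$ heavy vertices, with $q_i=1$. The other $N=m-s$ vertices are light, with $q_j=q:=(1-p)m/(\nu_0N)\to0$. Join every two vertices with weight $q_iq_j/\sum_lq_l$.

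Writing $\mathbf q=(q_i)$ and $Q=\operatorname{diag}(\mathbf q)$, we have $L^*=Q-\mathbf q\mathbf q^T/\sum_lq_l\preceq I$ and $m/\nu_0\le\operatorname{tr}L^*\le m/\nu_0+2$. Hence $\nu\le\nu_0$, and

$$k\,\Gamma(L^*)=(1+o_P(1))\,m/\nu_0.\tag{15}$$

Since $L^*Q^{-1}L^*=L^*$, we may take $\theta_i=g_i/\sqrt{q_i}$ up to a common translation, with independent standard Gaussian $g_i$.

**The competing graph.** We attach each light vertex to the heavy vertices whose rows point most nearly in its direction. Below, $i$ is heavy and $j$ is light.

Let $t_{ij}$ be the cosine of the angle between $g_i$ and $g_j$. Define $t_*$ by $\mathbb P(t_{ij}\ge t_*)=(\log s)/s$, and put $\mu=\mathbb E[t_{ij}\mid t_{ij}\ge t_*]$. The cosine has density proportional to $(1-t^2)^{(k-3)/2}$. Its upper tail is at most $e^{-kt^2/2}$, and equals $e^{-(1+o(1))kt^2/2}$ when $t\to0$ and $kt^2\to\infty$. Thus $\mu=(1+o(1))\sqrt{2\log s/k}$. Set

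$$z=\frac\mu{\sqrt q}=(1+o(1))\frac y{\sqrt{1-p}},\qquad\tau=q(1+z),\qquad a=1+\frac{N\tau(z-1)}s.$$

The choice of $p$ gives $sa\ge(m/\nu_0)\big(2p-1+(1+o(1))y^2\big)>0$.

Let $L$ have weight $a/s$ between any two heavy vertices, no edges between light vertices, and weight $\tau\omega_{ij}$ between $i$ and $j$, where

$$\omega_{ij}=\frac{|g_i|}{\bar r\log s}\,\mathbb 1\{t_{ij}\ge t_*\},\qquad\bar r=\mathbb E|g_i|.$$

We claim that $\operatorname{tr}L=(1+o_P(1))T'$ and $\|L\Theta^*\|_F^2=(1+o_P(1))kT'$, where

$$T':=s+\frac{N\tau^2}q=sa+2N\tau=(1+o(1))\frac m{\nu_0}\big(1+y^2+2y\sqrt{1-p}\big).$$

Together with (15), this proves (14).

**The trace and the light rows.** Given $g_j$, the terms of $\omega_j=\sum_i\omega_{ij}$ are independent. Their sum has mean one and variance at most $C/\log s$. Since $\operatorname{tr}L=(s-1)a+2\tau\sum_j\omega_j$, the claim about the trace follows. Next,

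$$(L\Theta^*)_j-\frac{\tau g_j}{\sqrt q}=\frac{\tau(\omega_j-1)g_j}{\sqrt q}-\tau\sum_i\omega_{ij}g_i.$$

The same conditional independence gives $\mathbb E|\sum_i\omega_{ij}g_i|^2\le Ck$. The expected squared norms of these errors therefore sum to at most $CkT'(1/\log s+q)=o(kT')$.

**The heavy rows.** By rotational symmetry,

$$\mathbb E[\omega_{ij}\mid g_i]=\frac{|g_i|}{s\bar r},\qquad\mathbb E[\omega_{ij}g_j\mid g_i]=\frac{\mu g_i}s.$$

Let $\bar g$ be the mean of the heavy rows. Let $\phi_i$ be $\tau\sum_j\omega_{ij}(g_i-g_j/\sqrt q)$ minus its conditional mean given $g_i$. The definition of $a$ gives

$$(L\Theta^*)_i-g_i=-a\bar g+\frac{N\tau}s\Big(\frac{|g_i|}{\bar r}-1\Big)g_i+\phi_i.$$

Summed over heavy vertices, the expected squared norms of the three terms are at most

$$a^2k,\qquad\frac{CN^2\tau^2}s,\qquad\frac{CN\tau^2k}{q\log s}.$$

The last bound uses independence over $j$, given $g_i$. The first is $o(kT')$ because $a\le T'/s$ and $T'/s^2=O((1+y^2)\nu_0/m)=o(1)$. The second is at most $CT'Nq/s\le CT'/\delta=o(kT')$. The third is at most $CkT'/\log s$.

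Thus $L\Theta^*$ is within $o_P(\sqrt{kT'})$, in Frobenius norm, of the matrix with heavy rows $g_i$ and light rows $\tau g_j/\sqrt q$. That matrix has squared norm $(1+o_P(1))kT'$, which proves the claim. $\blacksquare$

## 7 Conclusion

We have compared the true graph with the best possible graph for the Laplacian regularized estimator. When the maximum and average degrees are comparable, the true graph is asymptotically optimal exactly when $k\gg\log m$, whatever its topology. For irregular graphs the gain can be multiplied by $(1+\sqrt{2\nu\log m/k})^2$, in the range of interpretation (b), and asymptotically by no more. We have not determined the exact worst-case constant for $k>2\nu\log m$, or the growth of $\rho$ when $k=o(\log m)$.

## Appendix A. Proof of Proposition 1

The normal equations give $\hat\Theta=H(\Theta^*+\Omega X^T/n)$, where $H=(I+2\alpha L)^{-1}$. The matrix $H$ is symmetric with row sums one. It is entrywise nonnegative, as the inverse of a nonsingular M-matrix. Hence $M=I-H$ is itself a Laplacian. The risk equals

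$$\|M\Theta^*\|_F^2+v\operatorname{tr}H^2=mv-2v\operatorname{tr}M+\|M\Theta^*\|_F^2+v\operatorname{tr}M^2.$$

This is $mv$ if $M=0$, and is otherwise at least $mv-v^2\Gamma(M)$. The first assertion follows.

For fixed $L$, the choice $2\alpha=v\operatorname{tr}L/\|L\Theta^*\|_F^2$ gives risk $mv-v^2\Gamma(L)+O(v^3)$. Conversely,

$$\|M\Theta^*\|_F\ge\frac{2\alpha\|L\Theta^*\|_F}{1+2\alpha\|L\|_{op}},$$

so any sequence of positive $\alpha$ with risk at most $mv$ tends to zero. Then $M/(2\alpha)\to L$ and $\Gamma(M)\to\Gamma(L)$, which gives the matching lower bound. $\blacksquare$

## Appendix B. Proof of Lemma 1

The convex function

$$\Phi(\psi)=\mathbb E\max_j\big(\langle g,a_j\rangle-\psi_j\big)+\frac1m\sum_j\psi_j$$

is invariant under adding a constant to $\psi$, and is at least $\frac1m\sum_j\psi_j-\min_j\psi_j$. It therefore has a minimizer. Take the one of least norm. It is measurable in $(a_j)$, being the limit of the unique minimizers of $\Phi(\psi)+t|\psi|^2$ as $t\downarrow0$. Define

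$$K_i=\{v:\langle v,a_i\rangle-\psi_i\ge\langle v,a_j\rangle-\psi_j\text{ for all }j\}.$$

Adding the defining inequalities for $v_i\in K_i$ and $v_j\in K_j$ proves the first property.

The one-sided derivative of $\Phi$ as $\psi_i$ decreases is $\mathbb P(g\in K_i)-1/m$, and it must be nonnegative. The law of $g$ conditioned on $K_i$ thus has relative entropy at most $\log m$ with respect to the standard Gaussian. Talagrand's inequality states that the squared quadratic Wasserstein distance to the standard Gaussian is at most twice the relative entropy. So $g$ can be coupled with a point $g'\in K_i$ such that $\mathbb E|g-g'|^2\le2\log m$. $\blacksquare$

## Appendix C. Proof of Lemma 3

We use induction on $h$, the case $h=0$ being immediate. Let the space have $N\ge6^h$ points, with $h\geq1$.

In an ultrametric set with at least two points, being at distance less than the diameter is an equivalence relation. Keep a largest class and set the others aside. Repeat inside the kept class until one point remains, and set that point aside too.

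This partitions the space into pieces of size at most $N/2$. Listed in reverse order of removal, the pieces satisfy the distance condition in the definition of a tower. So do nonempty subsets of any subfamily of them. By induction, it suffices to find $1\le b\le h$ and $2^b$ pieces of size at least $6^{h-b}$.

Suppose that there is no such $b$, and rank the pieces by decreasing size. There are fewer than $2^h$ pieces, and for $1\le b<h$ those with ranks in $[2^b,2^{b+1})$ have size less than $6^{h-b}$. Their total size is then less than

$$\frac N2+\sum_{b\ge1}2^b6^{h-b}=\frac N2+\frac{6^h}2\le N,$$

a contradiction. $\blacksquare$
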